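\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\emin}{\eta_{\min}}
\newcommand{\emax}{\eta_{\max}}
\newcommand{\umax}{u_{\max}}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\rend}{\ $\clubsuit$}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{One Constant Coefficient Solve per Step for the Periodic Serre-Green-Naghdi Equations: High Order Convergence to Smooth Solutions and a Matching Time Step Barrier}
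\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Serre-Green-Naghdi (SGN) equations contain an elliptic constraint whose coefficients depend on the solution. Feng, Shirokoff and Choi proposed replacing its inversion by one constant coefficient solve per time step, and proved zero-stability for frozen linear constraints. We construct one-solve multistep schemes of every odd order $p\geq3$ and prove that they converge for the nonlinear two-dimensional equations with bathymetry, uniformly in the shallowness parameter. The result concerns smooth periodic solutions of positive depth, with arbitrary amplitude and depth contrast. It assumes accurate starting values and a sufficiently fine grid, with central differences of order at least four or smoothly filtered Fourier derivatives.

Let $\kappa$ bound the preconditioned condition number, let $\mathsf a$ be the advective Courant number, and let $\omega$ bound the gravity wave frequencies. The time step $\tau$ must satisfy $\mathsf a\lesssim1$ and $\tau\omega\sqrt\kappa\,(1+\mathsf a\sqrt\kappa)^{p-1}\lesssim1$, with constants depending only on $p$. For a fixed shallowness parameter and fine grids, only the advective condition remains. We also prove that, for $\kappa\geq100$ and grids that resolve the depth, both conditions are necessary up to constants for the von Neumann stability of any scheme of the same form and order, with any number of steps.
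\end{abstract}

\section{Introduction}\label{Sec:intro}
The Serre-Green-Naghdi (SGN) equations \cite{Serre,GN} add the leading dispersive correction to the shallow water equations without restricting the wave amplitude. The correction has size $\mu$, the squared ratio of depth to wavelength. Its cost is large, because the velocity must be recovered at each step from an elliptic system $\mG_\eta u=U$ that changes with the depth $\eta$. In the two-dimensional computations of \cite{GK}, for instance, the Krylov solver takes about $90\%$ of the running time.

Feng, Shirokoff and Choi \cite{FSC} found a constant coefficient operator $\mA$ with $\kappa^{-1}\mA\preceq\mG_\eta\preceq\mA$, where $\kappa$ grows like the cube of the depth contrast. They then proposed a second order linearly implicit scheme that inverts $\mA$ once per step and never inverts $\mG_\eta$. A step of such a scheme costs about as much as a shallow water step plus a few fast Fourier transforms. Their stability analysis treats a linear, time-independent constraint with the time step set to zero. This leaves two questions. Can schemes of this kind converge to solutions of the SGN equations, at high order and large contrast? If so, how small must the time step be? The second question decides whether the single solve saves any work.

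\subsection{Prior Work on Convergence and Linearly Implicit Schemes}
Error estimates for the nonlinear equations were proved by Antonopoulos, Dougalis and Mitsotakis \cite{ADM}. They treat a semidiscrete Galerkin method in one dimension over a flat bottom, with the constraint solved exactly. Semidiscrete estimates for the linearized equations with boundaries appear in \cite{WDRZ}, and conservative schemes in \cite{RR,WMRR}. We know of no earlier convergence theorem for a fully discrete scheme for the nonlinear two-dimensional equations.

The variable coefficient solve can also be removed by changing the model. Lannes and Marche \cite{LM} use an asymptotically equivalent system with a time-independent elliptic operator. Favrie and Gavrilyuk \cite{FG} use a hyperbolic relaxation, justified at the continuous level in \cite{Duchene,DDM}. Here the model is left unchanged.

Treating a constant coefficient operator implicitly and extrapolating the remainder is a familiar device, for example in two-fluid flow \cite{DF}. Rosales, Seibold, Shirokoff and Zhou \cite{RSSZ,SSZ} showed that high order requires the multistep coefficients to be chosen together with the splitting. The filters $\Pi_a$ used below come from their schemes. Following the solution of a moving linear system with one iteration per step is also studied in online optimization, where \cite{WPS,VSB} bound the attainable rates in terms of $\kappa$. There the moving data are prescribed. In the SGN equations the tracking error feeds back into undamped waves, and this feedback sets the time step.

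\subsection{Contributions and Organization}
The paper has two main results.
\begin{enumerate}
\item \emph{Convergence} (Theorem~\ref{Thm:Conv}). For each odd $p\geq3$ and each $\kappa$ we give explicit $(2p+2)$-step schemes with one solve of $\mA$ per step. For smooth periodic solutions of positive depth, fine grids and accurate starting values, their error is $O(\tau^p+\Delta x^m)$, uniformly in $\mu\in(0,1]$. Here $m\geq4$ is the spatial order, and $\tau$ may be proportional to $\Delta x$. For fixed $\mu$ the admissible Courant number does not depend on $\kappa$.
\item \emph{A matching barrier} (Theorem~\ref{Thm:Barrier}). Suppose that $\kappa\geq100$ and that the grid resolves the smallest depth. Then every scheme of the same form and order that has no growing modes about uniform flows obeys the same step restriction, up to constants depending only on $p$.
\end{enumerate}
We write the equations in a suitable form in \S\ref{Sec:SGN} and discretize space in \S\ref{Sec:Background}. The schemes and the convergence theorem are in \S\ref{Sec:Time}, and the barrier is in \S\ref{Sec:Barrier}. The two theorems are proved in the appendices.

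\section{The Serre-Green-Naghdi Equations}\label{Sec:SGN}
\subsection{The Equations with a Shallowness Parameter}
We work on $\mathbb T^2=(\mathbb R/\mathbb Z)^2$. Let $h(x)$ be the still water depth, $\eta=h+\zeta$ the total depth and $u$ the depth-averaged velocity. For $0<\mu\leq1$ the equations are
\begin{equation}\label{Eq:SGN}
\begin{aligned}
&\eta_t+\nabla\cdot(\eta u)=0,\\
&u_t+u\cdot\nabla u+\nabla\zeta=\frac{\mu}{\eta}\nabla\big(\tfrac13\eta^3\Gamma_1+\tfrac12\eta^2\Gamma_0\big)-\mu\big(\tfrac12\eta\Gamma_1+\Gamma_0\big)\nabla h,
\end{aligned}
\end{equation}
where $\Gamma_1=\nabla\cdot u_t+u\cdot\nabla(\nabla\cdot u)-(\nabla\cdot u)^2$ and $\Gamma_0=u_t\cdot\nabla h+(u\cdot\nabla)^2h$. The scaling of \cite{FSC} is $\mu=1$.

\subsection{A Constraint Form with Transported Momentum}
For a vector field $\phi$ and $0\leq\xi\leq1$, put $T_\xi\phi=\nabla h\cdot\phi+\xi\eta\,\nabla\cdot\phi$. The constraint operator is defined by
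\[
(\mG_\eta u,\phi)=\int_{\mathbb T^2}\eta\Big(u\cdot\phi+\mu\int_0^1T_\xi u\;T_\xi\phi\du\xi\Big)\du x .
\]
We also set
\begin{equation}\label{Def:LPhi}
(\mL_uU)_i=\partial_i(u\cdot U)+\sum_ju_j(\partial_jU_i-\partial_iU_j),\qquad
\Phi=\eta-h-\tfrac12|u|^2-\tfrac\mu2(T_1u)^2 .
\end{equation}
The next formulation is known (see \cite{CHL,DI}, where the variable is $U/\eta$). We include its derivation for completeness.

\begin{proposition}\label{Prop:Form}
A smooth solution of \eqref{Eq:SGN} with $\eta>0$ satisfies
\begin{equation}\label{Eq:Form}
\eta_t=-\nabla\cdot(\eta u),\qquad U_t=-\mL_uU-U\,\nabla\cdot u-\eta\nabla\Phi,\qquad \mG_\eta u=U .
\end{equation}
\end{proposition}
\begin{proof}
Let a dot denote $\partial_t+u\cdot\nabla$, and let $\phi=\phi(x)$. Since $(T_\xi u)^{\displaystyle\cdot}=\Gamma_0+\xi\eta\Gamma_1$, the velocity equation says that
\[
\int\eta\Big(\dot u\cdot\phi+\mu\int_0^1(T_\xi u)^{\displaystyle\cdot}\,T_\xi\phi\du\xi+\phi\cdot\nabla\zeta\Big)\du x=0 .
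\]
With $[u,\phi]=u\cdot\nabla\phi-\phi\cdot\nabla u$, the product rule gives
\[
(T_\xi\phi)^{\displaystyle\cdot}=T_\xi[u,\phi]+\phi\cdot\nabla T_\xi u-\xi(\nabla\cdot u)\,\nabla\cdot(\eta\phi).
\]
Use $\frac{\mathrm d}{\mathrm dt}\int\eta g=\int\eta\dot g$ and integrate the last term by parts. This yields
\[
(U_t,\phi)=(U,[u,\phi])+\int\eta\,\phi\cdot\nabla\Big(\tfrac12|u|^2-\zeta+\mu\int_0^1\big[\tfrac12(T_\xi u)^2+\xi\eta(\nabla\cdot u)T_\xi u\big]\du\xi\Big)\du x .
\]
The square bracket in the integral is $\partial_\xi\big(\frac\xi2(T_\xi u)^2\big)$. Finally, $(U,[u,\phi])=-(\mL_uU+U\nabla\cdot u,\phi)$.
\end{proof}

The unknowns $(\eta,U,u)$ are those of \cite{FSC}. The right hand side is arranged differently, so that the highest derivatives appear as transport of $U$.

\section{Mathematical Background for the Discrete Constraint}\label{Sec:Background}
\subsection{Spatial Discretization}
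On a uniform grid of spacing $\Delta x$ we replace $\partial_i$ by
\[
(D_ig)(x)=\frac1{\Delta x}\sum_{j\in\mathbb Z}w_j\,g(x+j\Delta x\,e_i).
\]
The weights are real and fixed, and for some integer $m\geq4$ they satisfy
\[
w_{-j}=-w_j,\qquad\sum_j|j|^{m+1}|w_j|<\infty,\qquad\sum_jw_je^{ij\theta}=i\theta+O(\theta^{m+1}).
\]
Central differences of order $m$ qualify. So does Fourier differentiation, for every $m$, if it is multiplied by a smooth even filter that equals $1$ near $\theta=0$ and vanishes near $\theta=\pm\pi$. Products are taken pointwise, and $\nabla h$ is evaluated exactly.

Let $\|g\|^2=\Delta x^2\sum_x|g(x)|^2$, and let $N$ be the norm of the discrete gradient $D=(D_1,D_2)$. On fine grids $N$ is comparable to $\Delta x^{-1}$. The operators $D_i$ are skew-adjoint and commute. Directly from the definitions,
\begin{equation}\label{Eq:Comm}
\|D_i(ag)-aD_ig\|\leq C\,\mathrm{Lip}(a)\|g\|,\qquad\|g\|_\infty\leq\Delta x^{-1}\|g\| .
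\end{equation}
The same formula for $D_i$ acts on functions on $\mathbb T^2$. Taylor's theorem gives
\begin{equation}\label{Eq:Cons}
\|D_ig\|_{C^k}\leq C\|g\|_{C^{k+1}},\qquad\|D_ig-\partial_ig\|_{C^k}\leq C\Delta x^m\|g\|_{C^{k+m+1}} .
\end{equation}
From now on $\mG_\eta$, $\mL_u$, $T_1$ and $\Phi$ are formed with $D$ and the grid inner product. With $Y=(\eta,U)$, the discrete right hand side of \eqref{Eq:Form} is
\[
f(Y,u)=\big(-D\cdot(\eta u),\ -\mL_uU-U\,D\cdot u-\eta D\Phi\big).
\]

\subsection{Norms and Condition Numbers}
Let $Zu=(u,\sqrt\mu\,D\cdot u)$ and $\|u\|_X=\|Zu\|$. The dual norm is
\begin{equation}\label{Eq:Dual}
\|U\|_*=\min\big\{(\|U_0\|^2+\|g\|^2)^{1/2}\;:\;U=U_0-\sqrt\mu\,Dg\big\}.
\end{equation}
By \eqref{Eq:Comm}, multiplication by a scalar Lipschitz function is bounded in both norms, uniformly in $\mu$ and $\Delta x$. Measuring the momentum in this dual norm follows Duch\^ene and Israwi \cite{DI}.

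With $b=\sqrt\mu\,\nabla h$ and constants $\sigma,\alpha>0$, the two operators of \cite{FSC} are
\[
\mG_\eta=Z^*\bM(\eta)Z,\qquad
\bM(\eta)=\begin{pmatrix}\eta(I+bb^T)&\frac12\eta^2b\\ \frac12\eta^2b^T&\frac13\eta^3\end{pmatrix},\qquad
\mA=\sigma I-\mu\alpha\,D(D\cdot\,) .
\]
Completing the square shows that
\begin{equation}\label{Eq:Mlower}
\bM(\eta)\succeq\diag(\eta,\eta,\eta^3/12).
\end{equation}
We will assume the pointwise inequality
\begin{equation}\label{Eq:MI}
\kappa^{-1}\diag(\sigma,\sigma,\alpha)\preceq\bM(\eta)\preceq\diag(\sigma,\sigma,\alpha),
\end{equation}
which implies $\kappa^{-1}\mA\preceq\mG_\eta\preceq\mA$. It is shown in \cite[\S4 and Appendix~A]{FSC} that \eqref{Eq:MI} can be arranged whenever $0<\emin\leq\eta\leq\emax$. Over a flat bottom one takes
\begin{equation}\label{Eq:Flat}
\sigma=\emax,\qquad\alpha=\tfrac13\emax^3,\qquad\kappa=(\emax/\emin)^3 .
\end{equation}
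In general, with $\lambda_\pm=\frac16(4\pm\sqrt{13})$, one may take
\[
\sigma=\emax\big(1+\lambda_+\|\nabla h\|_\infty^2\big),\qquad\alpha=\lambda_+\emax^3,\qquad
\kappa=\max\Big\{\frac{\sigma}{\emin},\ \frac{\lambda_+\emax^3}{\lambda_-\emin^3}\Big\}.
\]

\section{Time-stepping with One Solve per Step}\label{Sec:Time}
\subsection{The Class of Schemes}
Let $t_n=n\tau$, and let $E$ be the shift $(Eg)_n=g_{n+1}$. Let $B_0,B_1,W_0,W_1$ be real polynomials in $z^{-1}$. We require that $B_0,W_0,W_1$ have constant term $1$, and that $B_0,W_0$ have no zeros in $\{|z|>1\}\cup\{1\}$. A \emph{one-solve scheme} is the recursion
\begin{subequations}\label{Eq:Scheme}
\begin{align}
B_0(E)(Y_{n+1}-Y_n)&=\tau B_1(E)f(Y_n,u_n),\label{Eq:SchemeA}\\
W_0(E)(u_n-\hat u_n)&=W_1(E)u_n,\label{Eq:SchemeB}\\
\mA u_n&=U_n+(\mA-\mG_{\eta_n})\hat u_n .\label{Eq:SchemeC}
\end{align}
\end{subequations}
Line \eqref{Eq:SchemeA} is an explicit linear multistep method. In \eqref{Eq:SchemeB} the term $u_n$ cancels, so $\hat u_n$ is a prediction from earlier values. Line \eqref{Eq:SchemeC} is the only solve, and the Fourier transform diagonalizes it into $2\times2$ blocks. Put
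\[
B=B_1/B_0,\qquad W=W_1/W_0,\qquad\delta(z)=(z-1)/B(z).
\]
The scheme has \emph{order} $p$ if $\delta(e^s)=s+O(s^{p+1})$ and $W(e^s)=O(s^p)$ as $s\to0$.

\subsection{Formulas for the Coefficients}
Fix an odd $p\geq3$, and write $q=p+1=2r$ and $\epsilon=\kappa^{-1/2}$. Choose a parameter $\rho\in[\epsilon,1]$. Let $B_{\rm AB}$ be the polynomial in $z^{-1}$ of the $q$-step Adams-Bashforth method, so that $B_{\rm AB}(e^s)=(e^s-1)/s+O(s^q)$. Let
\[
\Pi_a(z)=\frac{z-1}{z-1+a}\qquad(0<a\leq1).
\]
We define
\begin{equation}\label{Eq:Coeff}
\begin{aligned}
B&=B_{\rm AB}\cdot\Big(1+(-1)^{r-1}\,\Pi_\epsilon\,\Pi_\rho^{\,p-1}\,(1+p\,\Pi_\rho)\Big),\\
W&=\Big(1-\frac{1-a}{z}\Big)^2\,\Pi_{a'}^{\,q},\qquad a=\frac{\epsilon}{24},\quad a'=\frac{a}{8q}.
\end{aligned}
\end{equation}
Here $B_0$ and $W_0$ are the products of the denominators shown, normalized to constant term $1$. Their zeros lie in $|z|<1$. The squared factor in $W$ is a damped linear extrapolation, like the momentum step in Nesterov's method \cite{Nesterov}. The correction in $B$ damps the frequencies at which the prediction error excites waves.

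This scheme has order $p$. It is started from values $(Y_n,u_n)$ for $0\leq n\leq2p+1$, with $\hat u_n=u_n$ on those levels.

\subsection{Convergence for the Nonlinear Equations}
Let $(\bar\eta,\bar u)$ solve \eqref{Eq:SGN} on $[0,t_f]$ for some $\mu\in(0,1]$. We make the following assumption.
\begin{itemize}
\item[(H)] The functions $h,\bar\eta,\bar u$ are bounded by $K_0$ in $C^{m+p+4}([0,t_f]\times\mathbb T^2)$. There are positive constants with $\emin\leq\bar\eta\leq\emax$ and $|\bar u|\leq\umax$. Inequality \eqref{Eq:MI} holds for $\eta=\bar\eta$.
\end{itemize}
Put $\bar U=\mG_{\bar\eta}\bar u$, using the discrete operator, and define
\begin{align*}
e_n&=\|\eta_n-\bar\eta(t_n)\|+\|u_n-\bar u(t_n)\|_X+\|U_n-\bar U(t_n)\|_*,\qquad e_{\rm st}=\max_{0\leq n\leq2p+1}e_n,\\
\omega&=\min\Big\{N\sqrt{\emax},\ \sqrt{12/(\mu\,\emin)}\Big\}.
\end{align*}
The number $\omega$ bounds the frequencies of gravity waves on the grid.

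\begin{theorem}\label{Thm:Conv}
For each odd $p\geq3$ there is $c_p\in(0,1]$, depending only on $p$, with the following property. Assume {\rm(H)}, let $\kappa^{-1/2}\leq\rho\leq1$, and use the scheme \eqref{Eq:Scheme} with coefficients \eqref{Eq:Coeff}. There are constants $C$ and $\Delta x_0>0$ such that, if $\Delta x\leq\Delta x_0$, $e_{\rm st}\leq\Delta x^{5/2}$ and
\begin{equation}\label{Eq:CFL}
\tau N\umax\leq c_p\,\rho,\qquad\tau\omega\sqrt\kappa\,(\rho\sqrt\kappa)^{p-1}\leq c_p,
\end{equation}
then
\[
\max_{0\leq t_n\leq t_f}e_n\leq C\big(e_{\rm st}+\tau^p+\Delta x^m\big).
\]
The constants $C$ and $\Delta x_0$ depend on $p,\rho,t_f$, the weights $w_j$ and the constants in {\rm(H)}, including $\kappa$. They do not depend on $\mu$, $\tau$ or $\Delta x$.
\end{theorem}

Appendices~\ref{App:Scalar}--\ref{App:Conv} contain the proof. The two extreme values of $\rho$ cover the main regimes.
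\begin{itemize}
\item (Fixed shallowness) Take $\rho=1$. Since $\omega$ stays bounded as the grid is refined, \eqref{Eq:CFL} reduces on fine grids to $\tau N\umax\leq c_p$. Thus one solve per advective time step suffices, at any contrast.
\item (Arbitrary shallowness) Take $\rho=\kappa^{-1/2}$. Then \eqref{Eq:CFL} holds for all $\mu$ once
\[
\tau N\max\{\umax,\sqrt{\emax}\}\leq c_p\kappa^{-1/2}.
\]
This amounts to $O(\sqrt\kappa)$ solves per shallow water time step.
\end{itemize}

\begin{remark}[The second order scheme]
For the SBDF2 coefficients used in \cite{FSC}, one has $\re\delta(e^{i\theta})=-\frac34\theta^4+O(\theta^6)$. They therefore amplify advected modes at small positive Courant numbers. This is one reason for starting at $p=3$.\rend
\end{remark}

\section{A Barrier for the Time Step}\label{Sec:Barrier}
We now show that no choice of coefficients improves the scaling in \eqref{Eq:CFL}. Let $\mA$ and $\kappa$ be given by \eqref{Eq:Flat}. The uniform flows
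\[
h=\eta=d\in[\emin,\emax],\qquad u=\bar u\ \text{ constant},\qquad|\bar u|\leq\umax,
\]
are fixed points of every one-solve scheme. Call a scheme \emph{von Neumann stable up to step $\tau$} if the following holds for each of these flows and each step in $[0,\tau]$: the linearized scheme has no nonzero solution proportional to $z^n$ with $|z|>1$.

\begin{theorem}\label{Thm:Barrier}
Let $p\geq3$ be odd, $\kappa\geq100$ and $\mu\,\emin^2N^2\geq3$. Suppose that a one-solve scheme \eqref{Eq:Scheme} of order $p$ is von Neumann stable up to step $\tau$. Then $\mathsf a=\tau N\umax$ satisfies
\begin{equation}\label{Eq:Barrier}
\mathsf a\leq2,\qquad\tau\omega\sqrt\kappa\,\big(1+\mathsf a\sqrt\kappa\big)^{p-1}\leq C_p,
\end{equation}
where $C_p$ depends only on $p$. The number of steps is arbitrary, and the coefficients may depend on all the parameters.
\end{theorem}

The proof is in Appendix~\ref{App:Barrier}. The hypothesis on $N$ says that the grid resolves the smallest depth.

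To compare the two theorems, suppose that \eqref{Eq:Barrier} holds with $2$ replaced by $c_p$ and $C_p$ replaced by $c_p^{\,p}$. Then \eqref{Eq:CFL} holds with $\rho=\max\{\kappa^{-1/2},\mathsf a/c_p\}$. The necessary and sufficient conditions thus differ only in constants that depend on $p$.

\begin{remark}[Meaning of a growing mode]
Halve $\Delta x$ repeatedly, keeping $\tau/\Delta x$ and $\sqrt\mu/\Delta x$ fixed. A growing mode then persists with the same factor $z$. It therefore rules out any linear stability bound that is uniform in $\mu$.\rend
\end{remark}

\begin{remark}[The effect of a current]
At rest, the best possible value of $\tau\omega$ is of order $\kappa^{-1/2}$ for every $p$. When $\mathsf a$ is a fixed small constant, it drops to $\kappa^{-p/2}$. A scheme that is stable for all advected frequencies can supply little damping near the frequency $\kappa^{-1/2}/\tau$, where the prediction stops being accurate.\rend
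\end{remark}

\section{Discussion and Conclusions}
Smooth periodic SGN flows over bathymetry can be computed to arbitrarily high order with one constant coefficient solve per step. Within the class \eqref{Eq:Scheme}, and in the regime of Theorem~\ref{Thm:Barrier}, the price in the time step is now known up to constants.

The results have several limits. They do not cover walls, dry states or unfiltered Fourier derivatives. The error constant and the threshold $\Delta x_0$ depend on the contrast, even when the Courant number does not. The barrier does not address Runge-Kutta schemes or variable coefficient preconditioners. Finally, the coefficients \eqref{Eq:Coeff} were chosen to keep the proofs short, and the resulting $c_p$ is very small. We have not tuned or tested them numerically.

\appendix
\section{Bounds on the Time-stepping Coefficients}\label{App:Scalar}
In this appendix all constants depend only on $p$. We write $z=e^{i\theta}$ with $|\theta|\leq\pi$, and $x=|\theta|/\epsilon$.

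\begin{lemma}\label{Lem:W}
For $0\leq\Lambda\leq\kappa$, the function $1+\Lambda W$ has no zeros in $|z|\geq1$, including $z=\infty$. On the unit circle,
\[
\Big|\frac{\Lambda W}{1+\Lambda W}\Big|\leq C\min\{x^q,x\}.
\]
\end{lemma}
\begin{proof}
We may assume $\Lambda>0$. Put $\ell=\Lambda^{-1/2}\geq24a$, $\beta=1-(1-a)/z$ and $\Pi=\Pi_{a'}$. On $|z|\geq1$ we have $\re\beta\geq a$. Both numbers $|\beta\pm i\ell|$ are thus at least $a$, and one of them is at least $(|\beta|^2+\ell^2)^{1/2}$. Hence
\[
|\beta^2+\ell^2|\geq a\max\{|\beta|,\ell\}\qquad(|z|\geq1).
\]
On the circle, $|\beta|=|z-1+a|$ and $|z-1+a'|^2=a'^2+(1-a')|z-1|^2$. So $|\Pi|^j\leq(1-a')^{-q/2}\leq2$ for $0\leq j\leq q$, and
\[
|\Pi^q-1|\leq\min\big\{3,\ 2qa'/|z-1+a'|\big\}.
\]
If $|\beta|\leq2a$, this gives $|W-\beta^2|\leq12a^2\leq a\ell/2$. Otherwise $|z-1+a'|\geq|\beta|/2$, and $|W-\beta^2|\leq4qa'|\beta|=a|\beta|/2$. In both cases $|W-\beta^2|\leq\frac12|\beta^2+\ell^2|$.

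Rouch\'e's theorem in the variable $1/z$ now shows that $W+\ell^2$ has no zeros in $|z|\geq1$. Moreover $|\beta|\leq a+|\theta|$ and $|\Pi|\leq|\theta|/a'$, so
\[
\frac{|W|}{|W+\ell^2|}\leq\frac{2|\beta|}{a}|\Pi|^q\leq C(1+x)\min\{x^q,1\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{Lem:B}
On the unit circle $|B|\leq C$. There are $c,\theta_p\in(0,1)$ such that, for $|\theta|\leq\theta_p\rho$, we have $|B|\geq\frac12$ and
\[
\re\delta(e^{i\theta})\geq c\,\epsilon\,(\epsilon/\rho)^{p-1}\min\{x^q,x\}.
\]
\end{lemma}
\begin{proof}
The first bound follows from $|\Pi_\epsilon|,|\Pi_\rho|\leq2$. By symmetry we may take $\theta>0$. With $\varsigma=2\tan(\theta/2)$,
\[
\Pi_\rho=\frac{i\varsigma}{\rho+i\varsigma(1-\rho/2)},
\]
and likewise for $\Pi_\epsilon$. Write $B=B_{\rm AB}(1+\mathcal X)$. Since $i^{p-1}=(-1)^{r-1}$,
\[
\mathcal X=(\varsigma/\rho)^{p-1}\,\Pi_\epsilon\,\Xi,\qquad
\Xi=1+i\big[p-(p-1)(1-\rho/2)\big]\frac\varsigma\rho+O\Big(\frac{\varsigma^2}{\rho^2}\Big).
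\]
The square bracket is at least $1$. For small $\theta_p$ we therefore have $|B|\geq\frac12$, $\re\Xi\geq\frac12$ and $\im\Xi\geq\varsigma/2$. Also
\[
\im\Pi_\epsilon\geq\frac{\epsilon\varsigma}{\epsilon^2+\varsigma^2},\qquad\re\Pi_\epsilon\geq\frac{\varsigma^2/2}{\epsilon^2+\varsigma^2}.
\]
It follows that
\[
\im\mathcal X\geq\frac\varsigma4\Big(\frac\varsigma\rho\Big)^{p-1}\frac{\epsilon+\varsigma^2}{\epsilon^2+\varsigma^2}\geq\frac{\varsigma^p}{4}.
\]
Now $\delta=i\theta/(1+\mathcal X+O(\theta^{p+1}))$. After decreasing $\theta_p$, the error term is at most $\frac12\im\mathcal X$ in modulus. Thus
\[
\re\delta\geq c\,\theta\im\mathcal X\geq c'\epsilon\,(\epsilon/\rho)^{p-1}\frac{x^q}{1+x^2}.
\]
Since $q\geq4$, the last fraction is at least $\frac12\min\{x^q,x\}$.
\end{proof}

\section{Stability for Linear Time-dependent Constraints}\label{App:Linear}
For a sequence $g$, let $|g|_{j,n}$ be the $\ell^j$ norm of $(\|g_k\|)_{k\leq n}$, and let $|g|_j$ be the norm over all of $\mathbb Z$. The operators $B(E)$ and $W(E)$ are defined by expansion in powers of $E^{-1}$. Their coefficients decay geometrically.

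Let $\mathcal Y,\mathcal V$ be finite dimensional Hilbert spaces, which we complexify, and let $R:\mathcal Y\to\mathcal V$ have norm at most $1$. For $0\leq t\leq t_f$, let $J(t)$ be skew-adjoint on $\mathcal Y$, let $F(t):\mathcal V\to\mathcal Y$ have norm at most $\Omega$, and let $\Lambda(t)$ be self-adjoint on $\mathcal V$ with $0\preceq\Lambda\preceq\kappa$. Consider
\begin{subequations}\label{Eq:Lin}
\begin{align}
(E-1)y&=\tau B(E)\big[Jy+F(v-Ry)\big]+\tau\phi,\label{Eq:LinA}\\
v+\Lambda W(E)v&=Ry+\psi .\label{Eq:LinB}
\end{align}
\end{subequations}
Here $(Jy)_n=J(t_n)y_n$, and similarly for $F$ and $\Lambda$. The sequences $y,v,\psi$ vanish for $n<0$, and $\phi$ vanishes for $n<-1$.

\begin{proposition}\label{Prop:Lin}
There is $c_p'\in(0,1]$, depending only on $p$, with the following property. Suppose that
\begin{equation}\label{Eq:LinCFL}
\tau\|J\|\leq c_p'\rho,\qquad\tau\Omega\leq c_p'\,\epsilon\,(\epsilon/\rho)^{p-1},
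\end{equation}
and that $\tau J$, $\tau F$, $\Lambda$ are Lipschitz in $t$ with constant $L$. Let $\tau\leq\tau_0$ and $t_n\leq t_f$. If \eqref{Eq:LinB} holds up to index $n$, then
\begin{equation}\label{Eq:vBound}
|v|_{j,n}\leq C\big(|y|_{j,n}+|\psi|_{j,n}\big)\qquad(j=1,\infty).
\end{equation}
If \eqref{Eq:LinA} also holds up to index $n$, then
\begin{equation}\label{Eq:yBound}
|y|_{\infty,n+1}\leq C\tau\big(|\phi|_{1,n}+\Omega|\psi|_{1,n}\big).
\end{equation}
The constants $C$ and $\tau_0$ depend only on $p,\kappa,\rho,L,t_f$.
\end{proposition}

The proof applies a multiplier in the time frequency. Using the damping of a multistep method near $z=1$ goes back to Kreiss and Wu \cite{KW}. See also \cite{Coulombel} for multiplier methods for multistep schemes.

\begin{proof}
Extend the coefficients to $t<0$ as constants. For $t>t_f$, keep $\Lambda$ constant and multiply $J(t_f)$ and $F(t_f)$ by $(t_f+1-t)_+$. The hypotheses persist, with Lipschitz constant $L+1$.

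\medskip\noindent\emph{Step 1: Symbols.} A \emph{symbol} is an operator-valued function $g(t,\theta)=\sum_kg_k(t)e^{-ik\theta}$ that is smooth in $\theta$, and whose $\theta$-derivatives of each order are bounded and Lipschitz in $t$. The bounds may depend only on $p,\kappa,\rho,L$ and the order. Set
\[
(\Op(g)y)_n=\sum_kg_k(t_n)y_{n-k}.
\]
This operator is causal if $g_k=0$ for $k<0$. Call an operator \emph{negligible} if its kernel at $(n,k)$ is bounded by $C\tau(1+|n-k|)^{-2}$. Such an operator has norm $O(\tau)$ on every $\ell^j$.

The differences $\Op(g)\Op(g')-\Op(gg')$ and $\Op(g)^*-\Op(g^*)$ are negligible. Indeed, their kernels at $(n,n-j)$ are
\[
\sum_kg_k(t_n)\big(g'_{j-k}(t_{n-k})-g'_{j-k}(t_n)\big)\qquad\text{and}\qquad g_{-j}(t_{n-j})^*-g_{-j}(t_n)^*,
\]
and the Fourier coefficients of a symbol decay rapidly in the Lipschitz norm. Uniformly bounded inverses of symbols are symbols. So are square roots of uniformly positive symbols.

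\medskip\noindent\emph{Step 2: Elimination of $v$.} Let $\Theta=I+\Lambda(t)W(z)$ and $S=\Theta^{-1}-I$. By Lemma~\ref{Lem:W} and the spectral theorem, $\Theta^{-1}$ is a causal symbol and
\begin{equation}\label{Eq:Sbound}
\|S\|\leq C_p\min\{x^q,x\}.
\end{equation}
Applying $\Op(\Theta^{-1})$ to \eqref{Eq:LinB} gives
\[
v-Ry=\Op(S)Ry+\Op(\Theta^{-1})\psi+\mR v,
\]
with $\mR$ causal and negligible. For small $\tau$ this proves \eqref{Eq:vBound}. Substitute into \eqref{Eq:LinA} and use $\tau\Omega\leq1$. With $\Sigma=B(z)(\tau J+\tau FSR)$, we obtain
\begin{equation}\label{Eq:Reduced}
(E-1)y=\Op(\Sigma)y+\tau\tilde\phi,\qquad
|\tilde\phi|_{1,n}\leq C\big(|\phi|_{1,n}+\Omega|\psi|_{1,n}+|y|_{1,n}\big).
\end{equation}

\medskip\noindent\emph{Step 3: The multiplier.} Let $0\leq\chi(\theta)\leq1$ be smooth, supported in $|\theta|\leq\theta_p\rho$, and equal to $1$ for $|\theta|\leq\theta_p\rho/2$. Put $\mathsf m=\chi/B+(1-\chi)/(z-1)$. Then
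\begin{equation}\label{Eq:Mult}
\mathsf m\,(z-1-\Sigma)=\chi\,(\delta-\tau J-\tau FSR)+(1-\chi)\Big(I-\frac{\Sigma}{z-1}\Big).
\end{equation}
By Lemma~\ref{Lem:B}, \eqref{Eq:LinCFL} and \eqref{Eq:Sbound}, we have $\|\tau FSR\|\leq C_pc_p'\re\delta$ on the support of $\chi$. On the support of $1-\chi$,
\[
\frac{\|\Sigma\|}{|z-1|}\leq C_p\Big(\frac{\tau\|J\|}{\rho}+\frac{\tau\Omega}{\epsilon}\Big)\leq2C_pc_p' .
\]
Fix $c_p'$ so that $2C_pc_p'\leq\frac12$. This is the only restriction on $c_p'$. Since $J$ is skew-adjoint, the Hermitian part of \eqref{Eq:Mult} is at least
\[
\tfrac12\chi\re\delta+\tfrac12(1-\chi)\geq2c_0|z-1|^q
\]
for some $c_0=c_0(p,\kappa,\rho)>0$.

Let $\mathsf c(z)=\sum_{j=1}^r\mathsf c_j(z^j-z^{-j})$ be the central difference with $\mathsf c(e^{i\theta})=i\theta+O(\theta^{q+1})$. In particular $\sum_jj\mathsf c_j=\frac12$. Both $\delta-\mathsf c$ and $S$ vanish to order $q$ at $\theta=0$. Hence
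\[
\mathsf m\,(z-1-\Sigma)=\mathsf c(z)-\tau J+|z-1|^qQ,
\]
where $Q$ is a symbol with Hermitian part $\re Q\succeq2c_0$.

Let $\dd=E-1$ and $\mP=E-1+\gamma\tau-\Op(\Sigma)$, where $\gamma>0$ is to be chosen. By Step 1,
\begin{equation}\label{Eq:Normal}
\Op(\mathsf m)\mP=\mathsf c(E)-\tau J+(\dd^r)^*\Op(Q)\,\dd^r+\gamma\tau\Op(\mathsf m)+\mR',
\end{equation}
with $\mR'$ negligible and independent of $\gamma$.

\medskip\noindent\emph{Step 4: An a priori estimate.} We claim that, for suitable $\gamma$ and small $\tau$,
\begin{equation}\label{Eq:Apriori}
|y|_\infty\leq C|\mP y|_1\qquad\text{for all }y\in\ell^1(\mathbb Z;\mathcal Y).
\end{equation}
Write $\mathcal E=|\mP y|_1|y|_\infty$. With $Q_1=(\re Q-c_0)^{1/2}$, the Hermitian part of $\Op(Q)$ equals $c_0+\Op(Q_1)^*\Op(Q_1)$ up to a negligible operator. Since $\mathsf m(0)=1$, we also have $\re\mathsf m\geq\frac12-C|z-1|^q$. Apply \eqref{Eq:Normal} to $y$, pair with $y$ and take real parts. The first two terms are skew-adjoint, so
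\[
(c_0-C\gamma\tau)\,|\dd^ry|_2^2+(\gamma/2-C)\,\tau|y|_2^2\leq C\mathcal E .
\]
Choose $\gamma$ large and then $\tau_0$ small, with $\gamma\tau_0<1$. This gives
\begin{equation}\label{Eq:L2}
|\dd^ry|_2^2+\tau|y|_2^2\leq C\mathcal E .
\end{equation}

Next pair with the truncated sequence $\mathbf 1y$, where $\mathbf 1$ is the indicator of $\{n\leq k\}$. The term with $J$ still has zero real part. The central difference telescopes:
\[
\re\langle\mathsf c(E)y,\mathbf 1y\rangle=\sum_{j=1}^r\mathsf c_j\sum_{k-j<n\leq k}\re\langle y_{n+j},y_n\rangle
=\tfrac12\|y_k\|^2+O\big(|y|_\infty|\dd y|_\infty\big).
\]
The sequences $\dd^r(\mathbf 1y)$ and $\mathbf 1\dd^ry$ differ in at most $r$ entries, each of size $O(|y|_\infty)$. Using \eqref{Eq:L2} and taking the supremum over $k$, we find
\[
|y|_\infty^2\leq C\big(\mathcal E+\sqrt{\mathcal E}\,|y|_\infty+|y|_\infty|\dd y|_\infty\big).
\]
For every integer $j\geq1$ one has $|\dd y|_\infty\leq\frac2j|y|_\infty+j|\dd^2y|_\infty$. By induction on $r$, this gives $|\dd y|_\infty\leq\varepsilon|y|_\infty+C_\varepsilon|\dd^ry|_\infty$ for every $\varepsilon>0$. Since $|\dd^ry|_\infty^2\leq C\mathcal E$, we conclude that $|y|_\infty^2\leq C\mathcal E$. This is \eqref{Eq:Apriori}.

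\medskip\noindent\emph{Step 5: Conclusion.} Let $y$ satisfy \eqref{Eq:Reduced} up to index $n$. Let $g=\tau\tilde\phi+\gamma\tau y$ up to index $n$, and let $g=0$ afterwards. The equation $\mP\tilde y=g$ is an explicit recursion, because $\Sigma$ is causal. Its solution with $\tilde y_k=0$ for $k<0$ agrees with $y$ up to index $n+1$. For $t_k\geq t_f+1$ it satisfies $\tilde y_{k+1}=(1-\gamma\tau)\tilde y_k$, so $\tilde y\in\ell^1$. By \eqref{Eq:Apriori},
\[
|y|_{\infty,n+1}\leq C\tau\big(|\phi|_{1,n}+\Omega|\psi|_{1,n}+|y|_{1,n}\big).
\]
The same bound holds for all smaller $n$. Gronwall's inequality gives \eqref{Eq:yBound}.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Conv}}\label{App:Conv}
Take $c_p=c_p'/3$. Constants now have the dependence stated in Theorem~\ref{Thm:Conv}. Note that \eqref{Eq:CFL} gives $\tau\leq C\Delta x$. Primes denote errors, as in $\eta'=\eta-\bar\eta$, and $\bar\mG=\mG_{\bar\eta(t)}$. Define
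\[
K=\mA^{-1/2}\bar\mG\mA^{-1/2},\qquad\mC=K^{1/2}\mA^{1/2},\qquad\Lambda=K^{-1}-I .
\]
Then $\kappa^{-1}\preceq K\preceq I$, and $K$ is Lipschitz in $t$ by (H). Writing $\mC^{-*}$ for $(\mC^*)^{-1}$, we have
\begin{equation}\label{Eq:Cids}
\mC^*\mC=\bar\mG,\qquad\mC^{-*}(\mA-\bar\mG)=\Lambda\mC,\qquad0\preceq\Lambda\preceq\kappa .
\end{equation}
We use the variables
\[
V=U'-\bar u\,\eta',\qquad y=\mS(t)Y'=(\eta',\mC^{-*}V),\qquad v=\mC u',
\]
with the norm $\|\cdot\|$, and we let $R$ select the second component of $y$. Give $Y'$ the norm $\|\eta'\|+\|U'\|_*$ and $u'$ the norm $\|\cdot\|_X$. Then $\mS$, $\mC$ and their inverses are uniformly bounded and Lipschitz in $t$. In particular, $e=\|\eta'\|+\|u'\|_X+\|U'\|_*$ is comparable to $\|y\|+\|v\|$.

\begin{lemma}\label{Lem:Structure}
There are a skew-adjoint operator $J(t)$ and an operator $F(t)$, both Lipschitz in $t$ with constant $CN$, such that
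\[
\|J\|\leq N\umax+\omega+C,\qquad\|F\|\leq\omega+C .
\]
Whenever $e\leq\Delta x^2$, they satisfy
\[
\big\|\mS\big(f(Y,u)-f(\bar Y,\bar u)\big)-Jy-F(v-Ry)\big\|\leq Ce .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Nonlinear terms.} We show that the terms of degree two or more in the errors are $O(\Delta x^{-2}e^2)$, and hence $O(e)$. By \eqref{Eq:Comm},
\[
\|\eta'\|_\infty+\|Zu'\|_\infty\leq\Delta x^{-1}e\leq1 .
\]
This settles $D\cdot(\eta'u')$.

By \eqref{Eq:Dual}, write $U'=U_0-\sqrt\mu\,Dg$ with $\|U_0\|,\|g\|\leq\|U'\|_*$. Since the $D_i$ commute, $\mL_\phi Dg=D(\phi\cdot Dg)$ for any vector field $\phi$. Therefore
\begin{equation}\label{Eq:Lbound}
\|\mL_\phi U'\|_*\leq CN\|\phi\|_\infty\|U'\|_* ,
\end{equation}
which settles $\mL_{u'}U'$. Similarly,
\[
\|U'D\cdot u'\|\leq\|U_0\|\,\|D\cdot u'\|_\infty+N\|g\|\,\|\sqrt\mu\,D\cdot u'\|_\infty\leq C\Delta x^{-2}e^2 .
\]

Finally, $\Phi$ is pointwise a polynomial in $(\eta,Zu)$ with bounded coefficients. If $\Phi'$ denotes its linearization, then $\|\Phi-\bar\Phi\|\leq Ce$ and $\|\Phi-\bar\Phi-\Phi'\|\leq C\Delta x^{-1}e^2$. This settles the remaining terms, which are $\eta'D(\Phi-\bar\Phi)$ and $\bar\eta D(\Phi-\bar\Phi-\Phi')$.

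\medskip\noindent\emph{Step 2: Linear terms.} Let $\mT g=\sum_jD_j(\bar u_jg)$, acting componentwise. The linearization of $f$ is
\begin{align*}
f_1'&=-\mT\eta'-D\cdot(\bar\eta u'),\\
f_2'&=-\mL_{\bar u}U'-\mL_{u'}\bar U-U'D\cdot\bar u-\bar U\,D\cdot u'-\eta'D\bar\Phi-\bar\eta D\Phi',
\end{align*}
where
\[
\Phi'=\eta'-\bar u\cdot u'-\mu\,(\nabla h\cdot\bar u+\bar\eta\,D\cdot\bar u)\,(\nabla h\cdot u'+\bar\eta\,D\cdot u'+\eta'D\cdot\bar u).
\]
Write $\equiv$ for equality up to a term with $\|\cdot\|_*\leq Ce$. We use \eqref{Eq:Comm}, the bound $\sqrt\mu\,\|Dg\|_*\leq\|g\|$, and the fact that $\bar U-\bar\eta\bar u=O(\mu)$ in $C^1$. They give $U'D\cdot\bar u\equiv0$, $\eta'D\bar\Phi\equiv0$ and
\begin{align*}
\mL_{u'}\bar U&\equiv D(\bar\eta\bar u\cdot u')\equiv\bar\eta D(\bar u\cdot u'),&
\bar U\,D\cdot u'&\equiv\bar u\,D\cdot(\bar\eta u'),\\
\bar\eta D\Phi'&\equiv\bar\eta D\eta'-\bar\eta D(\bar u\cdot u'),&
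\mL_{\bar u}(\bar u\eta')&\equiv\bar u\,\mT\eta' .
\end{align*}
When these are combined, the terms containing $u'$ cancel:
\begin{equation}\label{Eq:Vlin}
f_2'-\bar uf_1'\equiv-\mL_{\bar u}V-\bar\eta D\eta' .
\end{equation}

\medskip\noindent\emph{Step 3: Transport.} We have $\|\mT\|\leq N\umax$, and $\|\mT+\mT^*\|\leq C$ by \eqref{Eq:Comm}. The adjoint of $\mL_{\bar u}$ is
\[
\mL_{\bar u}^*\phi=-\bar u\,D\cdot\phi-\sum_jD_j(\bar u_j\phi-\bar u\,\phi_j).
\]
The sum has zero discrete divergence, by antisymmetry. So $D\cdot\mL_{\bar u}^*\phi=-\mT(D\cdot\phi)$ exactly. Also $\mL_{\bar u}^*\phi=-\mT\phi+O(\|\phi\|)$ by \eqref{Eq:Comm}. Together,
\[
Z\mL_{\bar u}^*\phi=-\mT Z\phi+O(\|\phi\|).
\]
The matrix $\bM(\bar\eta)^{1/2}$ is Lipschitz in $x$, so its commutator with $\mT$ is bounded. The map $\mathcal I=\bM(\bar\eta)^{1/2}Z\mC^{-1}$ is an isometry by \eqref{Eq:Cids}. Hence $\tilde\mL=\mC^{-*}\mL_{\bar u}\mC^*$ satisfies $\tilde\mL^*=-\mathcal I^*\mT\mathcal I+O(1)$. It follows that
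\[
\|\tilde\mL\|\leq N\umax+C,\qquad\|\tilde\mL+\tilde\mL^*\|\leq C .
\]

\medskip\noindent\emph{Step 4: Gravity waves.} Let $Hv=D\cdot(\bar\eta\,\mC^{-1}v)$, so that $H^*=-\mC^{-*}\bar\eta D$. By \eqref{Eq:Mlower},
\[
\|\bar\eta\phi\|^2\leq\emax\|\mC\phi\|^2,\qquad\|\bar\eta\,D\cdot\phi\|^2\leq\frac{12}{\mu\,\emin}\|\mC\phi\|^2 .
\]
With \eqref{Eq:Comm}, these give $\|H\|\leq\omega+C$. Define
\[
J=\begin{pmatrix}-\frac12(\mT-\mT^*)&-H\\ H^*&-\frac12(\tilde\mL-\tilde\mL^*)\end{pmatrix},\qquad
F=\begin{pmatrix}-H\\0\end{pmatrix}.
\]
The norm bounds follow from Step 3. The stated identity follows from Step 1, the formula for $f_1'$ and \eqref{Eq:Vlin}. For the Lipschitz bounds, differentiate in $t$ and apply \eqref{Eq:Lbound} with $\phi=\bar u$ and $\phi=\bar u_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Conv}]
Let $\Omega=\omega+C\geq1$ be the bound on $F$ from Lemma~\ref{Lem:Structure}. For small $\Delta x_0$, the restriction \eqref{Eq:CFL} implies \eqref{Eq:LinCFL} and $\tau\leq\tau_0$. Since $\tau N\leq C$, the operators $\tau J$ and $\tau F$ are uniformly Lipschitz. So Proposition~\ref{Prop:Lin} applies. The definition of $\omega$ also gives
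\begin{equation}\label{Eq:OmegaMu}
\Omega\,(\sqrt\mu+\Delta x+\tau)\leq C .
\end{equation}

Put $\mathcal D=e_{\rm st}+\tau^p+\Delta x^m$, so that $\mathcal D\leq C\Delta x^{5/2}$. Extend all errors, and $u-\hat u$, by zero to negative indices. Let $n\geq2p+1$ and $t_{n+1}\leq t_f$, and assume inductively that $e_k\leq\Delta x^2$ for $k\leq n$. We show that $e_{n+1}\leq C\mathcal D$, with $C$ independent of $n$. For small $\Delta x_0$ this closes the induction and proves the theorem.

\medskip\noindent\emph{Step 1: The evolution equation.} Let $g_k=f(Y_k,u_k)-f(\bar Y(t_k),\bar u(t_k))$. By Lemma~\ref{Lem:Structure}, $\tau g_k=O(e_k)$. By Proposition~\ref{Prop:Form} and \eqref{Eq:Cons}, the exact solution satisfies \eqref{Eq:SchemeA} up to a defect $O(\tau(\tau^p+\Delta x^m))$. Hence
\[
B_0(E)(E-1)Y'-\tau B_1(E)g
\]
has that size at indices $2p+1\leq k\leq n$. It is $O(e_{\rm st})$ for $-1\leq k\leq2p$, and it vanishes for $k<-1$.

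Apply $B_0(E)^{-1}$, and then $\mS(t_{k+1})$ at index $k$. Moving $\mS$ to the earlier time $t_{k-j}$ costs $O((j+1)\tau)$, and the coefficients of $B$ decay geometrically. With Lemma~\ref{Lem:Structure}, we obtain \eqref{Eq:LinA} up to index $n$, where
\begin{equation}\label{Eq:phi}
\tau|\phi|_{1,k}\leq C\mathcal D+C\tau\big(|y|_{1,k}+|v|_{1,k}\big)\qquad(k\leq n).
\end{equation}

\medskip\noindent\emph{Step 2: The prediction.} The polynomial $W_1$ has a zero of order $q$ at $z=1$, so $W_1(E)\bar u=O(\tau^q)$ in $\|\cdot\|_X$. The sequence $W_0(E)(u-\hat u)-W_1(E)u'$ is therefore $O(\tau^q)$ after the starting levels. On those levels it is $O(e_{\rm st})$. Inverting $W_0(E)$ gives
\[
u-\hat u=W(E)u'+\varrho,\qquad\|\varrho_k\|_X\leq C(\tau^q+e_{\rm st}\vartheta^k),
\]
for a fixed $\vartheta<1$. Thus $\hat u-\bar u=(1-W(E))u'-\varrho$. Since $W(\infty)=1$, this involves only earlier values of $u'$. By the induction hypothesis and \eqref{Eq:Comm},
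\begin{equation}\label{Eq:uhat}
\|Z(\hat u_k-\bar u(t_k))\|_\infty\leq C\Delta x\qquad(k\leq n+1).
\end{equation}

\medskip\noindent\emph{Step 3: The constraint.} After the starting levels, \eqref{Eq:SchemeC} and $\bar\mG\bar u=\bar U$ give the exact identity
\[
\bar\mG u'+(\mA-\bar\mG)W(E)u'=V+\psi^0,
\]
where
\[
\psi^0=\big[\bar u\eta'-(\mG_\eta-\bar\mG)\bar u\big]-(\mG_\eta-\bar\mG)(\hat u-\bar u)-(\mA-\bar\mG)\varrho .
\]
On the starting levels we define $\psi^0$ by the first identity, so that it is $O(e_{\rm st})$ there.

If $\|\eta'\|_\infty\leq1$, then pointwise
\[
\bM(\eta)-\bM(\bar\eta)=O(|\eta'|),\qquad
\big(\bM(\eta)-\bM(\bar\eta)\big)Z\bar u=(\bar u\eta',0)+O(\sqrt\mu\,|\eta'|).
\]
Combine this with \eqref{Eq:uhat}. For each $k\leq n+1$ with $\|\eta_k'\|_\infty\leq1$, and in particular for $k\leq n$,
\begin{equation}\label{Eq:psi}
\|\psi^0_k\|_*\leq C(\sqrt\mu+\Delta x)\|y_k\|+C(\tau^q+e_{\rm st}\vartheta^k).
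\end{equation}
Apply $\mC^{-*}$ to the identity and use \eqref{Eq:Cids}. This gives \eqref{Eq:LinB} with $\psi=\mC^{-*}\psi^0+\mR v$, where $\mR=\Lambda\,(W(E)-\mC W(E)\mC^{-1})$ is causal and negligible. For small $\tau$, estimate \eqref{Eq:vBound} becomes
\begin{equation}\label{Eq:vFinal}
|v|_{j,k}\leq C\big(|y|_{j,k}+|\mC^{-*}\psi^0|_{j,k}\big)\qquad(j=1,\infty;\ k\leq n+1).
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.} By \eqref{Eq:OmegaMu}, \eqref{Eq:psi} and $q=p+1$,
\[
\tau\Omega\,|\mC^{-*}\psi^0|_{1,k}\leq C\tau|y|_{1,k}+C\mathcal D\qquad(k\leq n).
\]
Insert this, \eqref{Eq:phi} and \eqref{Eq:vFinal} into \eqref{Eq:yBound}. We get $\|y_{k+1}\|\leq C\mathcal D+C\tau|y|_{1,k}$ for all $k\leq n$. Gronwall's inequality gives $|y|_{\infty,n+1}\leq C\mathcal D$.

In particular $\|\eta'_{n+1}\|_\infty\leq1$, so \eqref{Eq:psi} also holds for $k=n+1$. Now \eqref{Eq:vFinal} with $j=\infty$ gives $\|v_{n+1}\|\leq C\mathcal D$. Hence $e_{n+1}\leq C\mathcal D$.
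\end{proof}

\section{Proof of Theorem~\ref{Thm:Barrier}}\label{App:Barrier}
The proof converts stability into the positivity of analytic functions, as in Dahlquist's barrier \cite{Dahlquist} and the work of Jeltsch and Nevanlinna \cite{JN}. The next lemma uses the classical Hamburger-Nevanlinna moment argument \cite[Chapter~3]{Akhiezer}.

\begin{lemma}\label{Lem:Rigid}
Let $p\geq3$ be odd and $L>0$. Let $\Delta$ be meromorphic in $\re s>0$ and take no value in $i[-L,L]$ there. Suppose that $\Delta$ extends analytically to $s=0$, with
\[
\Delta(s)=s+i\gamma s^p+O(s^{p+1})
\]
for some real $\gamma$. Then there is $C_p$, depending only on $p$, such that
\[
|\Delta(s)-s|\leq C_p\,s\,(s/L)^{p-1}\qquad(0<s\leq L/C_p).
\]
\end{lemma}
\begin{proof}
By scaling we may take $L=1$. The function $1+\Delta^{-2}$ is analytic in the half-plane and avoids $(-\infty,0]$. So $g=(1+\Delta^{-2})^{-1/2}$ has positive real part. Near $0$,
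\[
g=\frac{\Delta}{\sqrt{1+\Delta^2}}=g_0+i\gamma s^p+O(s^{p+1}),\qquad g_0=\frac{s}{\sqrt{1+s^2}} .
\]
Thus $0\leq\re g(it)=i^{p+1}\gamma t^p+O(t^{p+1})$ for small real $t$ of either sign. This forces $\gamma=0$.

The Herglotz representation gives
\[
g(s)=\alpha_1s+i\alpha_0+\int_{\mathbb R}\Big(\frac1{s-it}-\frac{it}{1+t^2}\Big)\du\varpi(t),
\]
where $\alpha_0,\alpha_1$ are real and $\varpi$ is a positive measure with $\int(1+t^2)^{-1}\du\varpi<\infty$. Near $t=0$ the measure has density $\pi^{-1}\re g(it)=O(t^{p+1})$. So $I=\int t^{-p-1}\du\varpi$ is finite. Insert the identity
\[
\frac1{s-it}=-\sum_{k=0}^{p-1}\frac{s^k}{(it)^{k+1}}+\frac{s^p}{(it)^p(s-it)} .
\]
It shows that $g=P+g_1$, where $P$ is a polynomial of degree less than $p$ and $|g_1(s)|\leq Is^p$ for all $s>0$. By dominated convergence, $|g_1(s)|/s^p\to I$ as $s\downarrow0$. Therefore $P$ is the Taylor polynomial of $g_0$, and $I=|g_0^{(p)}(0)|/p!$.

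It follows that $|g-g_0|\leq C_ps^p$ on $(0,\frac12]$. On a smaller interval, depending only on $p$, we have $0<|g|<\frac12$. There $\Delta=g/\sqrt{1-g^2}$ by continuity, while $s=g_0/\sqrt{1-g_0^2}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Barrier}]
Choose a Fourier mode on which $D$ acts as $ik$ with $|k|=N$. For a uniform flow of depth $d$, put
\[
G_d=d+\tfrac13\mu d^3N^2,\qquad\Lambda_d=G_{\emax}/G_d-1,\qquad\omega_d^2=d^2N^2/G_d .
\]
About this flow, \eqref{Eq:Vlin} is an exact equality. Consider a mode proportional to $z^n$, with step $\tau'\in[0,\tau]$ and with $u'$ and $V$ parallel to $k$. Write $\xi=\tau'\bar u\cdot k$. Where $B(z)\neq0$, the linearized scheme reads
\[
(\delta+i\xi)\eta'=-i\tau'd\,k\cdot u',\qquad(\delta+i\xi)V=-i\tau'd\,k\,\eta',\qquad G_d(1+\Lambda_dW)u'=V .
\]
Stability therefore implies that
\begin{equation}\label{Eq:Disp}
(\delta+i\xi)^2(1+\Lambda_dW)+(\tau'\omega_d)^2\neq0\qquad(|z|>1).
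\end{equation}
Taking $\tau'=0$ and $\eta'=V=0$ shows that also $1+\Lambda_dW\neq0$ for $|z|>1$.

Write $\Lambda_0=\Lambda_{\emin}$ and $\omega_0=\omega_{\emin}$. The assumption $\mu\emin^2N^2\geq3$ gives $G_{\emin}\leq\frac23\mu\emin^3N^2$. Hence
\begin{equation}\label{Eq:Resolved}
1+\Lambda_0\geq\kappa/2,\qquad\omega^2/8\leq\omega_0^2\leq\omega^2 .
\end{equation}

\medskip\noindent\emph{Step 1: The prediction is inaccurate at $s\sim\kappa^{-1/2}$.} As $d$ varies, $\Lambda_d$ covers $[0,\Lambda_0]$. Consequently $1+\Lambda W$ avoids $(-\infty,0]$ in $|z|>1$ for each $\Lambda\in[0,\Lambda_0]$. So $\Psi=\sqrt{1+\Lambda_0W}$ has positive real part. It is real for real $z$, and $\Psi(\infty)\geq\sqrt{\kappa/2}$. Put $s_0=10/\sqrt\kappa\leq1$. Harnack's inequality in the variable $1/z$ gives
\begin{equation}\label{Eq:Psi}
\Psi(e^{s_0})\geq\sqrt{\kappa/2}\,\tanh(s_0/2)\geq3 .
\end{equation}

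\medskip\noindent\emph{Step 2: Water at rest.} Choose $d_1$ with $G_{d_1}=2G_{\emin}$, and let $\Lambda_1=\Lambda_{d_1}$. Then $0\leq\Lambda_1\leq\Lambda_0/2$ and $\omega_{d_1}^2\geq\omega_0^2/2\geq\omega^2/16$. Use \eqref{Eq:Disp} with $\bar u=0$ and all $\tau'\leq\tau$. It shows that the functions
\[
\Delta_j(s)=\delta(e^s)\sqrt{1+\Lambda_jW(e^s)}=s+O(s^{p+1})\qquad(j=0,1)
\]
both omit $i[-\tau\omega/4,\tau\omega/4]$. By \eqref{Eq:Psi}, we have $\Lambda_0W(e^{s_0})\geq8$, and so
\[
\frac{1+\Lambda_0W(e^{s_0})}{1+\Lambda_1W(e^{s_0})}\geq\frac95 .
\]
If $\tau\omega/s_0$ exceeded a sufficiently large constant depending on $p$, Lemma~\ref{Lem:Rigid} would give $|\Delta_j(s_0)/s_0-1|\leq\frac1{10}$ for both $j$. The ratio above would then be at most $(11/9)^2<9/5$. Hence
\begin{equation}\label{Eq:Rest}
\tau\omega\sqrt\kappa\leq C_p .
\end{equation}

\medskip\noindent\emph{Step 3: A uniform current.} If $\mathsf a\sqrt\kappa$ is below a constant depending on $p$, then \eqref{Eq:Rest} already proves the second inequality in \eqref{Eq:Barrier}. Using \eqref{Eq:Rest}, we may therefore assume that $\tau\omega_0\leq\mathsf a/2$ and that $s_0$ lies in the range of Lemma~\ref{Lem:Rigid} with $L=\mathsf a/2$.

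Take $d=\emin$ and $\tau'=\tau$. As $\bar u$ varies, $\xi$ covers $[-\mathsf a,\mathsf a]$. By \eqref{Eq:Disp}, both functions $\delta\pm i\tau\omega_0/\Psi$ omit $i[-\mathsf a,\mathsf a]$. Therefore
\[
\Delta_\pm(s)=\delta(e^s)\pm i\tau\omega_0\Big(\frac1{\Psi(e^s)}-1\Big)
\]
omit $i[-\mathsf a/2,\mathsf a/2]$. They have the expansion required in Lemma~\ref{Lem:Rigid}, because $W(e^s)=O(s^p)$ has real Taylor coefficients. With \eqref{Eq:Psi},
\[
\tfrac43\tau\omega_0\leq|\Delta_+(s_0)-\Delta_-(s_0)|\leq2C_p\,s_0\,(2s_0/\mathsf a)^{p-1}.
\]
By \eqref{Eq:Resolved}, this proves the second inequality in \eqref{Eq:Barrier}.

\medskip\noindent\emph{Step 4: The advective bound.} Take $d=\emax$, $\eta'=0$ and $V=\emax u'$ perpendicular to $k$. The linearized scheme reduces to $(\delta+i\xi)V=0$, so $\delta$ omits $i[-\mathsf a,\mathsf a]$ in $|z|>1$. For $\mathsf a>0$, the function $g=(1+\mathsf a^2\delta^{-2})^{-1/2}$ then has positive real part, and $g(\infty)=1$. Harnack's inequality gives $g(e^s)\geq\tanh(s/2)$ for $s>0$. Since $g(e^s)\sim s/\mathsf a$ as $s\downarrow0$, we conclude that $\mathsf a\leq2$. (The sharp constant in this last step is $1$; see \cite{JN}.)
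\end{proof}

\end{document}
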